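\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Vs}{V^\star}
\newcommand{\Vp}{V^{\mathrm{pl}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{enumalpha}{\begin{enumerate}[label=(\alph*)]}{\end{enumerate}}

\begin{document}

\title{Universality and Approximability of Truss Topology Optimization with Blocks of Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-volume truss design with stress constraints and $L$ load cases is a Mathematical Program with Blocks of Vanishing Constraints, with blocks of size $L$. For $L=1$ it reduces to a linear program. We determine its complexity for all $L\ge2$. Already for plane trusses with two load cases, deciding the optimal volume is complete for the existential theory of the reals, and the set of optimal designs can be homeomorphic to any nonempty compact semialgebraic set. Unless $\mathrm P=\mathrm{NP}$, the best approximation factor attainable in polynomial time has order $\sqrt L$. A convex program yields a feasible design with at most $(1+\varepsilon)\sqrt L$ times the optimal volume, whereas the factor $1+c_0\sqrt L$ is NP-hard for every fixed $L\ge2$, with an absolute constant $c_0>0$. The worst ratio between the optimal elastic and plastic volumes also has order $\sqrt L$.
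\end{abstract}

\section{Introduction}

In this paper we study how well stress-constrained \emph{truss topology optimization} can be solved when there are several load cases. A \emph{plane truss} consists of nodes with rational coordinates, some of them fixed, of $N$ potential bars between these nodes, and of loads $f_1,\dots,f_L\in\Q^d$ on the free nodes. Bar $i$ has length $\ell_i$, and $\gamma_i\in\R^d$ is its vector of direction cosines. With Young's modulus and the admissible stress normalized to one, the problem reads
\begin{equation}\label{eq:tto}\tag{TTO}
\begin{aligned}
\min_{a,u}\quad & V(a):=\sum_{i=1}^N\ell_ia_i\\
\text{s.t.}\quad & K(a)u_l=f_l,\quad f_l^Tu_l\le c, && l=1,\dots,L,\\
& a_i\ge0, && i=1,\dots,N,\\
& (1-\sigma_{il}^2)\,a_i\ge0, && i=1,\dots,N,\ l=1,\dots,L,
\end{aligned}
\end{equation}
where $K(a)=\sum_i(a_i/\ell_i)\gamma_i\gamma_i^T$ is the stiffness matrix, $\sigma_{il}=\gamma_i^Tu_l/\ell_i$ is a stress, and $c\in(0,\infty]$ bounds the compliance. The $L$ stress constraints of a bar disappear together when its area $a_i$ is zero. Thus \eqref{eq:tto} is a Mathematical Program with Vanishing Constraints~\cite{AK} for $L=1$, and one with Blocks of Vanishing Constraints (MPBVC)~\cite{PG} in general.

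For one load case, Dorn, Gomory and Greenberg~\cite{DGG} reduced the problem to a linear program, the \emph{plastic design problem}, which ignores the compatibility of strains. For several load cases this program gives only a lower bound. Sved and Ginos~\cite{SG} observed in 1968 that the optimum may then be reachable only by deleting a bar together with its constraints. Such singular optima~\cite{Kirsch} motivated the $\varepsilon$-relaxation~\cite{CG}, whose path of global solutions can be discontinuous~\cite{SS}, as well as branch-and-bound methods~\cite{Stolpe}.

Recently, Niederer, Hansknecht, Potschka and Kostina~\cite{NHPK} developed constraint qualifications for MPBVCs and extended the flow method of~\cite{HNP} to compute strongly stationary points. They apply it to trusses with two and three load cases. Some runs take hours, and some end at larger volumes than had been reported before. This raises two questions which stationarity cannot answer: what changes when a block contains more than one constraint, and how close to the optimal volume can an efficient method be guaranteed to come?

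Truss design is known to be NP-hard when the areas come from a discrete catalogue~\cite{YTB}. The related problems of switching lines or tuning susceptances in a capacitated power network are NP-hard as well~\cite{LGH1,LGH2}. These results rely on catalogues or line capacities, which \eqref{eq:tto} does not have. We are not aware of a hardness result or an approximation guarantee for \eqref{eq:tto} with $L\ge2$. Universality theorems in the sense of Mn\"ev~\cite{Mnev} are known for linkages~\cite{KM}, where the node positions vary. In \eqref{eq:tto} the geometry is fixed and the mechanics is linear.

Our results are organized as follows.
\begin{itemize}
\item In Section~\ref{sec:abstract} we show that plane trusses can simulate any equilibrium matrix with at most three nonzero entries per row.
\item In Section~\ref{sec:univ} we prove that \eqref{eq:tto} with $L=2$ is complete for the class $\ER\supseteq\mathrm{NP}$ of problems reducible to real polynomial feasibility (Theorem~\ref{thm:er}). Its optimal designs can form any nonempty compact semialgebraic set, up to homeomorphism (Theorem~\ref{thm:univ} and Corollary~\ref{cor:univ}).
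\item In Section~\ref{sec:hard} we prove that approximating the optimal volume within $1+c_0\sqrt L$ is NP-hard for every fixed $L\ge2$ (Theorem~\ref{thm:hard}).
\item In Section~\ref{sec:alg} we match this order by a polynomial-time algorithm with factor $(1+\varepsilon)\sqrt L$ (Theorem~\ref{thm:alg}). We also determine the order of the worst gap between elastic and plastic design (Corollary~\ref{cor:main}).
\end{itemize}
The model in~\cite{NHPK} has an additional bound $a_i\le\overline a$. Our hardness results hold for that model too, since $\overline a$ and $c$ can be chosen too large to affect optimal designs. The algorithm allows any $c$, but not a binding bound $\overline a$.

\paragraph{Notation}
Let $\Gamma=(\gamma_1,\dots,\gamma_N)$ be the equilibrium matrix. The elements of $\ker\Gamma$ are the \emph{self-stresses}. We assume that the loads lie in the range of $\Gamma$ and are not all zero. A \emph{design} $a\ge0$ is \emph{feasible} if $(a,u)$ is feasible for some $u$, and bar $i$ is \emph{present} if $a_i>0$. We write $\Vs$ for the optimal value of \eqref{eq:tto} and
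\[
\Vp:=\min\Big\{\sum_i\ell_i\max_l|q_{il}|\ \Big|\ \Gamma q_l=f_l,\ l=1,\dots,L\Big\}
\]
for that of the plastic design problem. Lengths may be irrational, but the vectors $b_i:=\gamma_i/\ell_i$ are rational. In terms of the \emph{bar volumes} $t_i:=\ell_ia_i$ we have $K=\sum_it_ib_ib_i^T$ and $\sigma_{il}=b_i^Tu_l$, so both problems have rational data. In Sections~\ref{sec:abstract}--\ref{sec:hard} we take $c=\infty$ unless stated otherwise.

\section{Abstract Trusses and Their Plane Realization}\label{sec:abstract}

We first separate the algebra of the problem from its geometry.

\subsection{The Force Formulation}

\begin{definition}[Abstract truss]
An \emph{abstract truss} is an instance of \eqref{eq:tto} given by an arbitrary rational matrix $\Gamma$, rational lengths $\ell_i>0$, and rational loads in the range of $\Gamma$. It is \emph{ternary} if every row of $\Gamma$ has one, two or three nonzero entries.
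\end{definition}

\begin{lemma}\label{lem:force}
The following statements hold for plane and for abstract trusses.
\begin{enumalpha}
\item A design $a$ is feasible if and only if for every $l$ there are $q_l,\sigma_l\in\R^N$ with
\begin{gather}
\Gamma q_l=f_l,\qquad q_{il}=a_i\sigma_{il},\qquad |q_{il}|\le a_i,\label{eq:equil}\\
\sum_i\ell_i\sigma_{il}w_i=0\quad\text{for all }w\in\ker\Gamma.\label{eq:compat}
\end{gather}
\item Let $\Gamma q_l=f_l$ for all $l$ and $a_i=\max_l|q_{il}|$. If no nonzero self-stress is supported on the present bars, then $a$ is feasible.
\item For every $c\in(0,\infty]$ the value $\Vs$ is attained, and $\Vs\ge\Vp$.
\end{enumalpha}
\end{lemma}
\begin{proof}
These facts are standard. A proof is included in Appendix~\ref{sec:app}.
\end{proof}

We will often specify an abstract truss by its equilibrium forces. Let $w_1,\dots,w_N$ be rational linear forms on $\R^p$. Suppose that the first $p$ of them are the coordinates, and that every later one is a linear combination of at most two earlier ones. Take these $N-p$ relations as the rows of $\Gamma$, and set $f_l=\Gamma q_l^0$ for given rational offsets $q^0_l$. The resulting truss is ternary and $\Gamma$ has full row rank. Its self-stresses and its equilibrium forces in load case $l$ are
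\begin{equation}\label{eq:param}
\big(w_i(\xi)\big)_i\quad\text{and}\quad\big(w_i(\xi)+q^0_{il}\big)_i,\qquad\xi\in\R^p.
\end{equation}
For $L=2$ we call the parameter $x$ in the first load case and $y$ in the second. A bar is then described by its length and its pair of forces $(q_{i1},q_{i2})$.

\subsection{Realization in the Plane}

As usual for ground structures, potential bars may cross. In the trusses constructed below, no node lies in the interior of a bar, so bars do not overlap.

\begin{lemma}\label{lem:plane}
For every ternary abstract truss one can construct in polynomial time a plane truss with the same $L$, $\Vs$ and $\Vp$, a partition $E_1,\dots,E_N$ of its bars, and rational numbers $m_e>0$ with the following property. The map
\[
a\mapsto t,\qquad t_e=m_ea_i\quad(e\in E_i),
\]
is a bijection from the optimal abstract designs onto the bar volumes of the optimal plane designs. If $\Gamma$ has full row rank, so does the plane equilibrium matrix.
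\end{lemma}

\begin{proof}
\textsc{Step 1.} We construct a plane truss and constants $\kappa_e\neq0$ such that its equilibrium forces in load case $l$ are exactly
\begin{equation}\label{eq:series}
q_e=\kappa_eq_i\quad(e\in E_i),\qquad\text{where }\Gamma q=f_l.
\end{equation}

For row $r$ of $\Gamma$, place a free \emph{hub} at $(5r,0)$ and load it with $((f_l)_r,0)$. All other nodes will be unloaded. Join the hub to a fixed node at $(5r,-1)$. For each nonzero entry of the row, join the hub to a free \emph{port}. The first port is at $(5r+1,1)$. The others, if needed, are at $(5r\pm1,0)$.

For a column $i$ with $n_i$ nonzero entries, create a path with two fixed end nodes and $n_i$ free inner nodes. Join the inner nodes bijectively to the ports of this column by bars called \emph{taps}. Place the path nodes one at a time at integer points, off all lines through two earlier nodes. A suitable point is found among polynomially many points of a parabola. At each inner node, three pairwise nonparallel bars meet. Hence equilibrium at the inner nodes says precisely that the path bars and taps of column $i$ carry fixed nonzero multiples of a single number $q_i$. We normalize $q_i$ so that their force vectors are rational for $q_i=1$.

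Consider the port of the entry $\Gamma_{ri}$. Its tap contributes $q_ig$ to the nodal equation, with $g\in\Q^2\setminus\{0\}$. Let $h$ be the vector parallel to the bar from the port to the hub whose horizontal component is $-\Gamma_{ri}$. The vectors $g$ and $h$ are linearly independent. Attach a third bar to the port, in direction $g+h$, which ends at a new fixed node. Equilibrium at the port now forces the three contributions to be $q_ig$, $q_ih$ and $-q_i(g+h)$. The horizontal equation at the hub therefore becomes $\sum_i\Gamma_{ri}q_i=(f_l)_r$. The vertical equation says that the vertical bar carries a fixed nonzero multiple of the number $q_i$ of the first port. Collecting in $E_i$ the bars associated with $q_i$ gives \eqref{eq:series}.

The same elimination balances arbitrary loads at inner nodes and ports, and arbitrary vertical loads at hubs. It leaves a system with matrix $\Gamma$, which proves the assertion on the rank.

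\textsc{Step 2.} We adjust the lengths. The number $m_e:=|\kappa_e|\ell_e$ is rational, because up to sign it is the scalar product of a rational force vector with the bar vector. Choose a rational $\Lambda$ with $\Lambda\ell_i\ge\sum_{e\in E_i}m_e$ for all $i$. Move one fixed end of each path outward along its bar until equality holds. Then scale the truss by $1/\Lambda$. No direction changes, so \eqref{eq:series} persists, and now
\begin{equation}\label{eq:lengths}
\sum_{e\in E_i}m_e=\ell_i.
\end{equation}
We take the third bars at the ports sufficiently short and avoid polynomially many values of $\Lambda$. Then no node meets another node or the interior of a bar. All numbers have polynomial encoding length.

\textsc{Step 3.} By \eqref{eq:series} and \eqref{eq:lengths}, the plastic values agree. If $(a,q,\sigma)$ satisfies \eqref{eq:equil} and \eqref{eq:compat} for the abstract truss, then $a_e=|\kappa_e|a_i$ and $\sigma_{el}=\operatorname{sgn}(\kappa_e)\sigma_{il}$ do so for the plane truss, with the same volume.

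Conversely, let $(a_e)$ be feasible with stresses $\sigma_{el}$. For $e\in E_i$ put $\theta_e=m_e/\ell_i$ and $\alpha_e=a_e/|\kappa_e|$. Define
\[
a_i=\Big(\sum_{e\in E_i}\frac{\theta_e}{\alpha_e}\Big)^{-1},\qquad
\sigma_{il}=\sum_{e\in E_i}\theta_e\operatorname{sgn}(\kappa_e)\sigma_{el},
\]
with $a_i=0$ if some $\alpha_e$ is zero. We have $q_{il}=\alpha_e\operatorname{sgn}(\kappa_e)\sigma_{el}$ for all $e\in E_i$. This gives $q_{il}=a_i\sigma_{il}$ and $|q_{il}|\le\min_e\alpha_e\le a_i$. Condition \eqref{eq:compat} carries over by \eqref{eq:series}, so $a$ is feasible. The inequality between harmonic and arithmetic mean yields $\ell_ia_i\le\sum_{e\in E_i}\ell_ea_e$, with equality only if $\alpha_e=a_i$ for all $e\in E_i$. The remaining assertions follow.
\end{proof}

\section{Universality for Blocks of Size Two}\label{sec:univ}

The two load cases will play different roles. In the first one, the sum $\sum_i\ell_iq_{i1}$ will be the same for all equilibrium forces, as in Maxwell's load path theorem~\cite{Maxwell}. A design of exactly this volume has areas equal to these forces, which imposes linear relations on the areas. Compatibility in the second load case then imposes nonlinear relations.

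\subsection{Encoding Inversion Systems}

\begin{definition}[Inversion system]
An \emph{inversion system} in $x_1,\dots,x_n$ consists of finitely many constraints of two kinds. The first kind is $\alpha\le w(x)\le\beta$, with a nonzero rational linear form $w$ and rational bounds. There is such a constraint for every coordinate. The second kind is $x_ix_j=1$, where $x_i$ and $x_j$ are constrained to $[\frac12,2]$.
\end{definition}

\begin{lemma}\label{lem:encode}
Given an inversion system with solution set $X$, one can construct in polynomial time a number $V_0\in\Q$ and a ternary abstract truss with $L=2$ and $\Gamma$ of full row rank such that
\begin{enumalpha}
\item every feasible design has volume at least $V_0$,
\item the feasible designs of volume $V_0$ form the image of $X$ under an injective rational affine map, and all their areas are at least $1$.
\end{enumalpha}
\end{lemma}

\begin{proof}
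\textsc{Step 1.} We construct the truss. For every equation $x_ix_j=1$, add the redundant constraints $0\le10x_i\pm\frac65x_j\le24$. Add also redundant bounds on the partial sums of all forms. Then each form is a coordinate or a combination of at most two earlier forms. We use \eqref{eq:param} with the parameters $\xi_1,\dots,\xi_n$ and one further parameter $\xi_h$, $h>n$, for each equation $x_ix_j=1$.

A constraint $\alpha\le w(x)\le\beta$ receives four \emph{range bars} of length $1$, with forces
\begin{equation}\label{eq:range}
\big(1+w(x)-\alpha,\ w(y)\pm1\big),\qquad\big(1+\beta-w(x),\ -w(y)\pm1\big).
\end{equation}
An equation $x_ix_j=1$ with parameter $\xi_h$ receives three \emph{inversion bars} of lengths $1,1,2$, with forces
\begin{equation}\label{eq:inv}
(x_h-4,\ y_h-3),\qquad(x_h+6,\ y_h+2),\qquad(24-x_h,\ \tfrac12-y_h).
\end{equation}
For each $s\in\{-1,1\}$ it also receives two \emph{coupling bars} of length $1$, with forces
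\begin{equation}\label{eq:couple}
\big(25+w_s(x),\ w_s(y)-25s\big),\qquad\big(25-w_s(x),\ -w_s(y)-25s\big),
\end{equation}
where $w_s(\xi)=\xi_h-(10\xi_i+\frac65s\xi_j)$. The bars can be ordered as required for \eqref{eq:param}.

In each group the forms, weighted by the lengths, sum to zero. Hence $V_0:=\sum_i\ell_iq_{i1}$ does not depend on $x$. Since $a_i\ge q_{i1}$, assertion (a) follows.

\textsc{Step 2.} Let $a$ be feasible with volume $V_0$. Then
\begin{equation}\label{eq:tight}
a_i=q_{i1}\ge|q_{i2}|\quad\text{for all bars }i.
\end{equation}
For the range bars this gives $\alpha+|w(y)|\le w(x)\le\beta-|w(y)|$. So $x$ satisfies the linear constraints, and the range bars have area at least $1$. The inversion bars give $4\le x_h\le24$. Thus $|w_s(x)|\le24$, and the coupling bars have area at least $1$ as well.

For the two bars in \eqref{eq:couple}, the nonnegative number $q_{i1}+sq_{i2}$ equals $\pm(w_s(x)+sw_s(y))$. Therefore
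\begin{equation}\label{eq:pinned}
w_s(x)+sw_s(y)=0,
\end{equation}
and both bars have stress $-s$ in the second load case. Their forms are opposite, so their terms in \eqref{eq:compat} cancel for every self-stress.

Apply \eqref{eq:compat} with $l=2$ to the self-stress with parameter $(y_1,\dots,y_n,0,\dots,0)$. Only range bars contribute. A group \eqref{eq:range} with areas $a',a',a'',a''$ contributes $2w(y)^2(1/a'+1/a'')$. All these terms must vanish, so $y_1=\dots=y_n=0$. Equation \eqref{eq:pinned} for both signs now gives
\begin{equation}\label{eq:xh}
x_h=10x_i,\qquad y_h=\tfrac65x_j.
\end{equation}
In particular $5\le x_h\le20$, and the inversion bars have area at least $1$. For the self-stress whose parameter is the $h$-th unit vector, \eqref{eq:compat} reads
\begin{equation}\label{eq:hyperbola}
0=\frac{y_h-3}{x_h-4}+\frac{y_h+2}{x_h+6}+\frac{2y_h-1}{24-x_h}
=\frac{50\,(x_hy_h-12)}{(x_h-4)(x_h+6)(24-x_h)}.
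\end{equation}
By \eqref{eq:xh} this means $x_ix_j=1$. Hence $(x_1,\dots,x_n)\in X$. By \eqref{eq:tight} and \eqref{eq:xh}, $a$ is a rational affine function of this point. The function is injective because of the range bars of the coordinates.

\textsc{Step 3.} Conversely, let $(x_1,\dots,x_n)\in X$. Put $y_1=\dots=y_n=0$, define $x_h$ and $y_h$ by \eqref{eq:xh}, and let $a_i=q_{i1}\ge1$. In the first load case all stresses equal $1$. They satisfy \eqref{eq:compat} because the weighted forms sum to zero. In the second load case, the range bars have stresses $\pm1/a_i$ and the coupling bars have stress $-s$. Their terms in \eqref{eq:compat} cancel in pairs. Since $x_hy_h=12$, the inversion bars have stresses $-3/x_h$, $2/x_h$ and $-1/(2x_h)$, and their terms cancel by \eqref{eq:hyperbola}. All stresses lie in $[-1,1]$. So $a$ is feasible with volume $V_0$.
\end{proof}

\subsection{Completeness and Universality}

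\begin{theorem}\label{thm:er}
For every fixed $L\ge2$, deciding whether $\Vs\le V_0$ for a plane truss and a rational number $V_0$ is $\ER$-complete.
\end{theorem}
\begin{proof}
In the variables $(t,u)$ the question is a polynomial feasibility problem with rational coefficients, so it lies in $\ER$. By \cite[Theorem~7]{AAM}, it is $\ER$-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$. This is an inversion system. We apply Lemmas~\ref{lem:encode} and~\ref{lem:plane} and add $L-2$ zero loads.
\end{proof}

\begin{theorem}\label{thm:univ}
Let $W=\{z\in\R^\nu\mid p_1(z)\ge0,\dots,p_r(z)\ge0\}$ be nonempty and compact, with $p_1,\dots,p_r\in\Q[z]$. There are a plane truss with two load cases and a rational affine function of its bar volumes which maps the set of optimal designs homeomorphically onto $W$. At every optimal point of this instance, all bars are present and the Mangasarian--Fromovitz constraint qualification (MFCQ) holds.
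\end{theorem}
\begin{proof}
Enclose $W$ in a rational box. Since $4\zeta\zeta'=(\zeta+\zeta')^2-(\zeta-\zeta')^2$, the polynomials can be evaluated by affine operations and squarings. To square a quantity $\zeta$ with $|\zeta|\le B$ on the box, put $\theta=\zeta/(2B)$ and use
\[
1-\theta^2=\Big(\frac12\cdot\frac1{1+\theta}+\frac12\cdot\frac1{1-\theta}\Big)^{-1}.
\]
Each of the three inversions takes place within $[\frac12,2]$. Introduce a variable for every intermediate result, with bounds that are valid on the whole box, and require the values of $p_1,\dots,p_r$ to be nonnegative. We obtain an inversion system whose solution set is the graph of a continuous function on $W$. Lemmas~\ref{lem:encode} and~\ref{lem:plane} give the first assertion.

They also show that optimal designs satisfy $a>0$ and that $K(a)$ is nonsingular. Hence the equality constraints have independent gradients. In the direction $(a,-u)$, the derivative of $K(a)u_l$ is zero, and the derivative of an active constraint $(1-\sigma_{il}^2)a_i\ge0$ is $2a_i>0$. This is MFCQ.
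\end{proof}

\begin{corollary}\label{cor:univ}
Every nonempty compact semialgebraic set is homeomorphic to the set of optimal designs of a plane truss with two load cases. For every real algebraic number $\alpha$, there is such a truss with a unique optimal design, whose bar volumes generate the field $\Q(\alpha)$.
\end{corollary}
\begin{proof}
A compact semialgebraic set is homeomorphic to a finite simplicial complex \cite[Theorem~9.2.1]{BCR}. Such a complex is cut out of the standard simplex by the equations $\prod_{j\in J}z_j=0$ for its non-faces $J$. The set $\{\alpha\}$ is described by the minimal polynomial and a rational isolating interval. In this case all variables in the proof of Theorem~\ref{thm:univ} take values in $\Q(\alpha)$.
\end{proof}

In particular, optimal designs cannot in general be expressed by radicals. Note that the minimizers in Theorem~\ref{thm:univ} have no bi-active indices and are strongly stationary. The difficulty of blocks of size two therefore persists where constraint qualifications hold.

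\section{Hardness of Approximation}\label{sec:hard}

The preceding section concerns exact solutions. We now prove a constant gap for two load cases, and then a gap of order $\sqrt L$.

\subsection{Two Load Cases}

Here we use singular optima as binary switches. For a graph $G$, let $\operatorname{uncut}(G)$ be the least number of monochromatic edges in a two-coloring of its vertices.

\begin{lemma}\label{lem:cut}
For a cubic graph $G$ with $n$ vertices, one can construct in polynomial time a plane truss with $L=2$ and $\Vs=2004\,n+2\operatorname{uncut}(G)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:plane} it suffices to give a truss of the form \eqref{eq:param}. There is one parameter for each vertex. Each vertex $v$ receives the first two of the following pairs of bars, and each edge $vw$ receives the third:
\[
\begin{array}{lll}
\text{switch bars:}&(x_v\pm1,\ y_v),&\text{length }24,\\
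\text{lock bars:}&(4\pm x_v,\ \pm(y_v+2)),&\text{length }243,\\
\text{edge bars:}&(4\pm(x_v+x_w),\ 4\pm(y_v+y_w)),&\text{length }1.
\end{array}
\]
In a feasible design, the areas of such a pair sum to at least
\begin{equation}\label{eq:pairs}
2\max\{1,|x_v|,|y_v|\},\qquad 8,\qquad 8+|x_v+x_w-y_v-y_w|,
\end{equation}
respectively. We call the volume beyond the area sums $2$, $8$ and $8$ the \emph{excess}. The volume of the design is $2004\,n$ plus the total excess.

Given a coloring $x\in\{\pm1\}^n$, put $y=0$ and $a_i=\max_l|q_{il}|$. One switch bar is absent at each vertex, so this design is feasible by Lemma~\ref{lem:force}(b). Its excess is $2$ for each monochromatic edge and zero elsewhere.

Conversely, consider any feasible design. Call $v$ \emph{heavy} if its four bars have excess at least $24$. If $v$ is not heavy, then $|x_v|,|y_v|<\frac32$ by \eqref{eq:pairs}, and the areas $a^\pm$ of its lock bars satisfy $a^++a^-<9$. Suppose that neither $v$ nor any neighbor of $v$ is heavy. Then the lock bars and the six edge bars at $v$ carry nonzero forces, so they are present. If both switch bars were present too, then \eqref{eq:compat} for $l=2$ and the unit parameter of $v$ would give
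\[
2\cdot24+6\ \ge\ 243\,(y_v+2)\Big(\frac1{a^+}+\frac1{a^-}\Big)\ >\ 243\cdot\frac12\cdot\frac49=54.
\]
This is impossible. Hence a switch bar is absent, and $(x_v,y_v)=(\pm1,0)$.

Let $h$ be the number of heavy vertices. These vertices and their neighbors meet at most $12h$ edges. Color them arbitrarily, and color every other vertex $v$ by $x_v$. At least $\operatorname{uncut}(G)-12h$ of the remaining edges are monochromatic, and each of them has excess at least $2$ by \eqref{eq:pairs}. The total excess is thus at least $24h+2(\operatorname{uncut}(G)-12h)=2\operatorname{uncut}(G)$.
\end{proof}

\subsection{An Electrical Network for Set Splitting}

An instance of \emph{Set Splitting} consists of $m$ four-element subsets of a finite set. It is a \emph{yes-instance} if some two-coloring of the elements leaves no set monochromatic. We call it a \emph{no-instance} if every two-coloring leaves at least $m/9$ sets monochromatic. H\aa stad~\cite{Hastad} proved that distinguishing the two cases is NP-hard, even with any constant below $1/8$ in place of $1/9$.

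We use a graph $G$ of the kind that appears in hardness proofs for connected partitions~\cite{HPW}. Its vertices are a ground $o$, two terminals $P$ and $Z$, the elements, and two vertices $S^1,S^2$ for each set $S$. Its edges are $Po$ and $Zo$, oriented towards $o$, and the following \emph{links}. Every element is linked to $P$, to $Z$, and to $S^1$ and $S^2$ for all sets $S$ containing it. For $r=1,2$, the injection $\iota^r$ feeds a current $1/m$ into each vertex $S^r$. The current drains at $o$.

\begin{lemma}\label{lem:network}
\leavevmode
\begin{enumalpha}
\item For a yes-instance, $G$ has a spanning tree in which $\iota^1$ drains entirely through $Zo$ and $\iota^2$ drains entirely through $Po$.
\item For a no-instance, give the edges any nonnegative conductances for which $\iota^1$ and $\iota^2$ have electrical flows $\varphi^1$ and $\varphi^2$. Then $\varphi^1_{Po}+\varphi^2_{Zo}\ge1/9$.
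\end{enumalpha}
\end{lemma}
\begin{proof}
For (a), name the two colors $P$ and $Z$. Take both edges at $o$ and join each element to the terminal of its color. Join $S^1$ to an element of $S$ of color $Z$, and $S^2$ to one of color $P$.

For (b), let $G'$ be the component of $o$ in the graph of positive conductances. It contains all vertices $S^r$, since the total injection into any other component must be zero. Both flows vanish outside $G'$. By Kirchhoff's theorem \cite[Section~II.1]{Bollobas}, an electrical flow is the average of the flows that route the same injection in the spanning trees of $G'$. The weight of a tree is proportional to the product of its conductances and does not depend on the injection. Extending a tree to a spanning tree of $G$ does not change its flows. It therefore suffices to prove the inequality for a spanning tree of $G$.

Root the tree at $o$. Color every other vertex $P$ or $Z$ according to the last edge of its path to $o$. Then $m\varphi^1_{Po}$ counts the vertices $S^1$ of color $P$, and $m\varphi^2_{Zo}$ counts the vertices $S^2$ of color $Z$. The parents of $S^1$ and $S^2$ are elements of $S$. So if $S$ is monochromatic, both vertices have its color, and one of them is counted.
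\end{proof}

\subsection{Coupling by a Hadamard Matrix}

A bar is sized for the largest of its forces. A load spread evenly over many bars can thus share material with other load cases, whereas a concentrated one cannot. We couple $k$ copies of the network so that the currents in Lemma~\ref{lem:network}(b) become concentrated forces. Hadamard matrices and traces are used in a similar way in lower bounds for norms of projections, going back to Sobczyk~\cite{Sobczyk}.

Let $k\ge16$ be a power of $4$. Let $H$ be the normalized Sylvester--Hadamard matrix of order $k$. It is orthogonal and has the rational entries $\pm k^{-1/2}$. We define an abstract truss $\mathcal T$ with a coordinate $(s,v)$ for every copy $s\in\{1,\dots,k\}$ and every vertex $v\neq o$ of $G$. Denote the unit vectors by $e_{s,v}$. The bars are the following.
\begin{itemize}
\item Each link in each copy is a bar whose column is its signed incidence vector. These bars have a common length $\eta$, chosen so that their total length is $1/10$.
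\item For $s=1,\dots,k$, the bar $P_s$ has column $e_{s,P}$ and length $1$.
\item For $j=1,\dots,k$, the bar $Z_j$ has column $\sum_sH_{js}e_{s,Z}$ and length $1$.
\end{itemize}
Write $\iota^r_s$ for the injection $\iota^r$ in copy $s$. The $2k$ loads are
\[
f_s=\iota^1_s\quad(s=1,\dots,k),\qquad f_{k+j}=\sum_sH_{js}\,\iota^2_s\quad(j=1,\dots,k).
\]
For a design $a$, let $q_i(u):=a_i\gamma_i^Tu/\ell_i$ be the force in bar $i$ under the displacement $u$. The next lemma does not use the stress constraints.

\begin{lemma}\label{lem:trace}
Consider $\mathcal T$ for a no-instance. If $a\ge0$ and $K(a)u_l=f_l$ for all $l$, then
\[
\sum_{s=1}^kq_{P_s}(u_s)+\sum_{j=1}^kq_{Z_j}(u_{k+j})\ \ge\ \frac k9.
\]
\end{lemma}
\begin{proof}
Put $v_s=\sum_jH_{js}u_{k+j}$. By orthogonality, $K(a)v_s=\iota^2_s$ and $u_{k+j}=\sum_sH_{js}v_s$. Let $y_s(u)=\sum_jH_{js}q_{Z_j}(u)$ be the contribution of the bars $Z_j$ to row $(s,Z)$ of $K(a)u$. By linearity,
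\begin{equation}\label{eq:trace}
\sum_jq_{Z_j}(u_{k+j})=\sum_{j,s}H_{js}\,q_{Z_j}(v_s)=\sum_sy_s(v_s).
\end{equation}

Fix $s$ and put $e=e_{s,Z}$. Let $K'$ be the stiffness matrix of the bars $Z_1,\dots,Z_k$ together with the bars of all copies other than $s$. Let $u\in\{u_s,v_s\}$. Outside copy $s$ we have $K'u=K(a)u=0$. Inside copy $s$, only row $(s,Z)$ of $K'$ can be nonzero. Hence
\[
K'u=y_s(u)\,e.
\]
If $e$ is not in the range of $K'$, then $y_s(u)=0$. Otherwise $e=K'z$ for some $z$. As $K'$ is positive semidefinite, we then have $z^Te>0$, and $e^Tu=z^TK'u=y_s(u)\,z^Te$. In both cases $y_s(u)=\beta\,e^Tu$, with one number $\beta\ge0$ for both choices of $u$.

Thus the rest of the truss acts on copy $s$ like an edge $Zo$ of conductance $\beta$. Give the other edges the conductances $a_i/\ell_i$ of copy $s$. Then the restrictions of $u_s$ and $v_s$ to this copy are potentials of electrical flows for $\iota^1$ and $\iota^2$. Lemma~\ref{lem:network}(b) gives $q_{P_s}(u_s)+y_s(v_s)\ge1/9$. Summing over $s$ and using \eqref{eq:trace} completes the proof.
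\end{proof}

\subsection{Deriving the Gap for Plane Trusses}

The truss $\mathcal T$ is not ternary. We therefore add bars that carry the partial sums of its rows. Deleting such a bar would release a compatibility condition. We prevent this by a large preload, and we make the new bars so short that they are almost rigid and have almost no volume.

\begin{lemma}\label{lem:gap}
Let $k\ge16$ be a power of $4$. From a Set Splitting instance one can construct, in time polynomial in its size and in $k$, a plane truss with $2k$ load cases such that
\begin{enumalpha}
\item $\Vp\le2\sqrt k+\frac15$ for every instance,
\item $\Vs\le2\sqrt k+\frac15$ for a yes-instance,
\item $\Vs\ge k/10$ for a no-instance.
\end{enumalpha}
\end{lemma}
\begin{proof}
\textsc{Step 1.} Let $\Gamma\in\Q^{d\times N}$ be the matrix of $\mathcal T$. Its entries have modulus at most $1$, and all lengths are at least $\eta$. Put
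\[
M=\frac{2k}\eta,\qquad\zeta=\frac1{20MdN}.
\]
For $r\le d$ and $i\le N$, add an \emph{auxiliary bar} of length $\zeta$ with force $p_{ri}$. Replace the equations $\Gamma q=f_l$ by
\begin{gather*}
p_{r1}-\Gamma_{r1}q_1=M,\qquad p_{ri}-p_{r,i-1}-\Gamma_{ri}q_i=0\quad(2\le i\le N),\\
p_{rN}=(f_l)_r+M.
\end{gather*}
This defines a ternary truss $\mathcal T'$. By Lemma~\ref{lem:plane} it suffices to prove (a)--(c) for $\mathcal T'$. Put $(Dq)_{ri}=\sum_{j\le i}\Gamma_{rj}q_j$. The equilibrium forces of $\mathcal T'$ are $(q,Dq+M\mathbf 1)$ with $\Gamma q=f_l$. Its self-stresses are $(w,Dw)$ with $\Gamma w=0$. Moreover,
\begin{equation}\label{eq:preload}
\sum_i\ell_i|q_i|\le k\quad\Longrightarrow\quad \tfrac12M\le p_{ri}\le\tfrac32M\ \text{ for all }r,i.
\end{equation}

\textsc{Step 2.} We prove (a) and (b). Route $\iota^1$ along paths of links to $Z$, and $\iota^2$ along paths of links to $P$. This is possible for every instance. For a yes-instance, use the tree of Lemma~\ref{lem:network}(a). Take the same routes in all copies. The load $f_s$ is then balanced with force $H_{js}$ in $Z_j$ and no force in $P_1,\dots,P_k$. The load $f_{k+j}$ is balanced with force $H_{js}$ in $P_s$ and no force in $Z_1,\dots,Z_k$. All link forces have modulus at most $1$.

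Give every bar the largest modulus of its forces as its area. The bars of $\mathcal T$ then have volume at most $2\sqrt k+\frac1{10}\le k$. By \eqref{eq:preload}, the auxiliary bars add at most $2MdN\zeta=\frac1{10}$. This proves (a).

For a yes-instance, the columns of $\mathcal T$ in use are linearly independent. Indeed, the columns of the bars $Z_j$ are a basis of the span of the vectors $e_{s,Z}$, and the edges of a spanning tree have independent incidence vectors. So no nonzero self-stress of $\mathcal T'$ is supported on the present bars. Lemma~\ref{lem:force}(b) gives (b).

\textsc{Step 3.} For (c), consider a feasible design of $\mathcal T'$ of volume $V$. We may assume $V\le k$. Let $a$ be its restriction to $\mathcal T$. Fix a load case and omit its index. By \eqref{eq:preload} all auxiliary bars are present, so their stresses $\sigma'$ lie in $[-1,1]$. Put $\delta_i=\zeta(D^T\sigma')_i/\ell_i$. Then
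\[
|\delta_i|\le\frac{\zeta dN}{\eta}=\frac1{40k}.
\]
Condition \eqref{eq:compat} for $\mathcal T'$ says that $(\ell_i(\sigma_i+\delta_i))_i$ is orthogonal to $\ker\Gamma$. Hence $\sigma_i+\delta_i=b_i^T\tilde u$ for some $\tilde u$.

Let $z$ minimize $\sum_i\ell_ia_i(\delta_i-b_i^Tz)^2$. The normal equations are $K(a)z=\sum_ia_i\delta_i\gamma_i$. Thus $u=\tilde u-z$ satisfies
\[
K(a)u=\sum_ia_i\sigma_i\gamma_i=f,\qquad q_i(u)-a_i\sigma_i=a_i(\delta_i-b_i^Tz).
\]
By the Cauchy--Schwarz inequality and comparison with $z=0$,
\[
\sum_i\ell_i\,|q_i(u)-a_i\sigma_i|\le\Big(V\sum_i\ell_ia_i\delta_i^2\Big)^{1/2}\le\frac V{40k}.
\]
In particular, $q_i(u)\le a_i+V/(40k)$ for every bar of length $1$. We construct $u$ in this way for each load case and apply Lemma~\ref{lem:trace}. Its $2k$ terms belong to distinct bars of length $1$, so
\[
\frac k9\le V+2k\cdot\frac V{40k}=\frac{21}{20}V.
\]
It follows that $V\ge k/10$.
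\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that, for every fixed $L\ge2$, it is NP-hard to approximate $\Vs$ within the factor $1+c_0\sqrt L$ for plane trusses with $L$ load cases. For $L\ge3600$, the factor $\sqrt L/60$ is NP-hard.
\end{theorem}
\begin{proof}
For $L\ge32$, let $k$ be the largest power of $4$ with $2k\le L$. Then $k>L/8$. Add zero loads to the truss of Lemma~\ref{lem:gap}. The ratio of the bounds in (c) and (b) is
\begin{equation}\label{eq:ratio}
\frac{k/10}{2\sqrt k+1/5}\ \ge\ \frac{\sqrt k}{20.5}\ >\ \frac{\sqrt L}{60}.
\end{equation}
With H\aa stad's theorem, this proves the second assertion.

There is $\varepsilon_0>0$ such that computing the maximum cut of a cubic graph on $n$ vertices up to an additive error $\varepsilon_0n$ is NP-hard~\cite{AlK,BK}. In Lemma~\ref{lem:cut} we have $\Vs\le2007\,n$. Hence a factor $1+\varepsilon_1$, with an absolute constant $\varepsilon_1\in(0,1]$, is NP-hard for every $L\ge2$. Take $c_0=\varepsilon_1/120$. Then $1+c_0\sqrt L$ is at most $1+\varepsilon_1$ if $\sqrt L\le120$, and at most $\sqrt L/60$ otherwise.
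\end{proof}

\section{A Matching Algorithm}\label{sec:alg}

We now allow any compliance bound $c$, rational or infinite, and work with the bar volumes $t$. For $t>0$, the range of $K=\sum_it_ib_ib_i^T$ equals that of $\Gamma$. The stresses $\sigma_{il}(t)$ are unique. The compliance $C_l(t)=f_l^TK^+f_l$, where $K^+$ is the pseudoinverse, is smooth and convex with $\partial C_l/\partial t_i=-\sigma_{il}^2$.

It is classical that a truss of minimal weighted compliance has the same weighted sum of squared stresses in all present bars~\cite{BBZ}. We use this optimality condition to satisfy a whole block of vanishing constraints without imposing any of them. For $\theta,\tau>0$, consider the convex program
\begin{equation}\label{eq:cp}\tag{CP$_\theta$}
\begin{aligned}
\min_t\quad&\Phi_\theta(t):=\theta\sum_it_i+\sum_lC_l(t)\\
\text{s.t.}\quad&t_i\ge\tau\ \text{ for all }i,\qquad C_l(t)\le c\ \text{ for all }l.
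\end{aligned}
\end{equation}
Like other multi-load compliance problems, it has a conic formulation~\cite{BTN}.

\begin{lemma}\label{lem:cp}
A minimizer $\hat t$ of \eqref{eq:cp} with $\theta=1$ is feasible for \eqref{eq:tto}, and $\sum_i\hat t_i\le\sqrt L\,\Vs+N\tau$. If $c=\infty$, then $\Vs$ can be replaced by $\Vp$.
\end{lemma}
\begin{proof}
Slater's condition holds for large $t$. Hence there are multipliers $\mu_i\ge0$ and $\lambda_l\ge0$, with $\lambda=0$ if $c=\infty$, such that the stresses $\hat\sigma$ of $\hat t$ satisfy
\begin{equation}\label{eq:kkt}
\sum_lr_{il}^2=1-\mu_i,\qquad\text{where }r_{il}:=\sqrt{1+\lambda_l}\,|\hat\sigma_{il}|.
\end{equation}
In particular $|\hat\sigma_{il}|\le r_{il}\le1$, so $\hat t$ is feasible. Multiply \eqref{eq:kkt} by $\hat t_i$ and sum over $i$. Since $\mu_i\hat t_i=\mu_i\tau\le\tau$, we obtain
\begin{equation}\label{eq:volume}
\sum_i\hat t_i\le\sum_l(1+\lambda_l)C_l(\hat t)+N\tau.
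\end{equation}

Let $t^\star$ be optimal for \eqref{eq:tto}, with stresses $\sigma^\star$. From $f_l=\sum_it_i^\star\sigma^\star_{il}b_i$ we get $C_l(\hat t)=\sum_it_i^\star\sigma_{il}^\star\hat\sigma_{il}$. We claim that
\begin{equation}\label{eq:perload}
(1+\lambda_l)C_l(\hat t)\le\sum_it_i^\star r_{il}.
\end{equation}
For $\lambda_l=0$ this follows from $|\sigma^\star_{il}|\le1$ on the present bars. For $\lambda_l>0$ we have $C_l(\hat t)=c\ge\sum_it_i^\star(\sigma_{il}^\star)^2$. The Cauchy--Schwarz inequality then gives $c\le\sum_it_i^\star\hat\sigma_{il}^2$, and \eqref{eq:perload} follows from $r_{il}^2\le r_{il}$.

By \eqref{eq:kkt} we have $\sum_lr_{il}\le\sqrt L$. Together with \eqref{eq:volume} and \eqref{eq:perload}, this proves the bound. Compatibility of $\sigma^\star$ was not used. For $c=\infty$ we may therefore take an optimal plastic solution $q$, with $t_i^\star=\ell_i\max_l|q_{il}|$ and $t_i^\star\sigma_{il}^\star=\ell_iq_{il}$.
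\end{proof}

An approximate minimizer could overstress thin bars. The lower bound $\tau$ and a final scaling take care of this. For a rational $\varepsilon\in(0,1]$, the method is as follows.
\begin{enumerate}
\item Compute $\Vp$ by linear programming and set $\tau=\varepsilon\Vp/N$.
\item Compute a rational feasible point $t$ of \eqref{eq:cp} with $\theta=1+\varepsilon$ whose objective value is within $\varepsilon^2\tau$ of the minimum.
\item Return the bar volumes $(1+2\varepsilon)t$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
The method runs in time polynomial in the input size and $\log(1/\varepsilon)$. It returns a feasible design of \eqref{eq:tto} of volume at most $(1+2\varepsilon)^2\sqrt L\,\Vs$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is a power of $2$. Choose $R\ge\tau$ of polynomial encoding length such that $R\mathbf 1$ is feasible for \eqref{eq:cp}. Adding the bounds $t_i\le\Phi_\theta(R\mathbf 1)+1$ removes no minimizer, and the resulting feasible set contains the cube $[R,R+1]^N$. On this set $C_l\le C_l(\mathbf 1)/\tau$, and values and gradients at rational points can be computed exactly. The ellipsoid method \cite[Lecture~5]{BTN} therefore performs the second step in polynomial time.

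Let $\hat t$ be as in Lemma~\ref{lem:cp}. It exists because the objective is coercive. We have $\Phi_{1+\varepsilon}(t)\le\Phi_{1+\varepsilon}(\hat t)+\varepsilon^2\tau$ and $\Phi_1(t)\ge\Phi_1(\hat t)$. Subtraction gives
\[
\sum_it_i\le\sum_i\hat t_i+\varepsilon\tau\le(1+2\varepsilon)\sqrt L\,\Vs.
\]

To bound the stresses, increase one volume $t_i$ by $h=\varepsilon\tau$. This preserves feasibility for \eqref{eq:cp}. We have $b_i^TK^+b_i\le1/t_i\le1/\tau$. By the Sherman--Morrison formula, $C_l$ therefore decreases by
\[
\frac{h\,\sigma_{il}^2}{1+h\,b_i^TK^+b_i}\ \ge\ \frac{h\,\sigma_{il}^2}{1+\varepsilon}.
\]
The volume term increases by $(1+\varepsilon)h$, and the objective cannot decrease by more than $\varepsilon^2\tau=\varepsilon h$. Hence $\sum_l\sigma_{il}^2\le(1+\varepsilon)(1+2\varepsilon)$, so $|\sigma_{il}|\le1+2\varepsilon$. The scaling in the third step divides all stresses and compliances by $1+2\varepsilon$. The returned design is thus feasible.
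\end{proof}

The proof applies unchanged to trusses in space. Combining it with Section~\ref{sec:hard} gives our main conclusion.

\begin{corollary}\label{cor:main}
Consider plane trusses with $L\ge2$ load cases.
\begin{enumalpha}
\item Unless $\mathrm P=\mathrm{NP}$, the infimum of the approximation factors for \eqref{eq:tto} attainable in polynomial time lies between $1+c_0\sqrt L$ and $\sqrt L$.
\item For $c=\infty$, every truss satisfies $\Vp\le\Vs\le\sqrt L\,\Vp$, and some truss satisfies $\Vs\ge\sqrt L\,\Vp/60$.
\end{enumalpha}
\end{corollary}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:hard} and~\ref{thm:alg}. The upper bound in (b) is Lemma~\ref{lem:cp} with $\tau\to0$. The last claim is trivial for $L<32$. For $L\ge32$ it follows from Lemma~\ref{lem:gap}(a), (c) and \eqref{eq:ratio}, applied to any no-instance. One such instance consists of all four-element subsets of a large set, since its least fraction of monochromatic sets tends to $1/8$.
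\end{proof}

\section{Conclusion}

The size of the blocks of vanishing constraints governs the complexity of stress-constrained truss design. Blocks of size one give a linear program. Blocks of size two encode arbitrary polynomial systems, even where constraint qualifications hold, and they admit no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the best efficient guarantee for blocks of size $L$ has order $\sqrt L$. A single convex program attains this order. It also supplies a feasible starting point of known quality for local methods such as that of~\cite{NHPK}.

We have not determined the sharp constant in front of $\sqrt L$. Our hard instances use specially constructed ground structures, so the complexity on regular grids remains open, as does the approximability under binding area bounds.

\begin{thebibliography}{99}\small

\bibitem{AK} W.~Achtziger and C.~Kanzow. Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. \emph{Math. Program.} 114 (2008), 69--99.

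\bibitem{PG} K.~Palagachev and M.~Gerdts. Mathematical programs with blocks of vanishing constraints arising in discretized mixed-integer optimal control problems. \emph{Set-Valued Var. Anal.} 23 (2015), 149--167.

\bibitem{DGG} W.~S. Dorn, R.~E. Gomory, and H.~J. Greenberg. Automatic design of optimal structures. \emph{J. M\'ecanique} 3 (1964), 25--52.

\bibitem{SG} G.~Sved and Z.~Ginos. Structural optimization under multiple loading. \emph{Int. J. Mech. Sci.} 10 (1968), 803--805.

\bibitem{Kirsch} U.~Kirsch. On singular topologies in optimum structural design. \emph{Struct. Optim.} 2 (1990), 133--142.

\bibitem{CG} G.~D. Cheng and X.~Guo. $\varepsilon$-relaxed approach in structural topology optimization. \emph{Struct. Optim.} 13 (1997), 258--266.

\bibitem{SS} M.~Stolpe and K.~Svanberg. On the trajectories of the epsilon-relaxation approach for stress-constrained truss topology optimization. \emph{Struct. Multidiscip. Optim.} 21 (2001), 140--151.

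\bibitem{Stolpe} M.~Stolpe. Global optimization of minimum weight truss topology problems with stress, displacement, and local buckling constraints using branch-and-bound. \emph{Int. J. Numer. Methods Eng.} 61 (2004), 1270--1309.

\bibitem{NHPK} J.~Niederer, C.~Hansknecht, A.~Potschka, and E.~Kostina. Constraint qualifications and gradient flows for block vanishing constraint problems. arXiv:2609.20368, 2026.

\bibitem{HNP} C.~Hansknecht, J.~Niederer, and A.~Potschka. A flow-based method for problems with vanishing constraints. arXiv:2602.23830, 2026.

\bibitem{YTB} D.~F. Yates, A.~B. Templeman, and T.~B. Boffey. The complexity of procedures for determining minimum weight trusses with discrete member sizes. \emph{Int. J. Solids Struct.} 18 (1982), 487--495.

\bibitem{LGH1} K.~Lehmann, A.~Grastien, and P.~Van Hentenryck. The complexity of DC-switching problems. arXiv:1411.4369, 2014.

\bibitem{LGH2} K.~Lehmann, A.~Grastien, and P.~Van Hentenryck. The complexity of switching and FACTS maximum-potential-flow problems. arXiv:1507.04820, 2015.

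\bibitem{Mnev} N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer, 1988, 527--543.

\bibitem{KM} M.~Kapovich and J.~J. Millson. Universality theorems for configuration spaces of planar linkages. \emph{Topology} 41 (2002), 1051--1107.

\bibitem{Maxwell} J.~C. Maxwell. On reciprocal figures, frames, and diagrams of forces. \emph{Trans. Roy. Soc. Edinburgh} 26 (1870), 1--40.

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is $\ER$-complete. In \emph{Proc. STOC}, 2018. Numbering as in arXiv:1704.06969.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Hastad} J.~H\aa stad. Some optimal inapproximability results. \emph{J. ACM} 48 (2001), 798--859.

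\bibitem{HPW} P.~van 't Hof, D.~Paulusma, and G.~J. Woeginger. Partitioning graphs into connected parts. \emph{Theoret. Comput. Sci.} 410 (2009), 4834--4843.

\bibitem{Bollobas} B.~Bollob\'as. \emph{Modern Graph Theory}. Springer, 1998.

\bibitem{Sobczyk} A.~Sobczyk. Projections in Minkowski and Banach spaces. \emph{Duke Math. J.} 8 (1941), 78--106.

\bibitem{AlK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237 (2000), 123--134.

\bibitem{BK} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{Proc. ICALP}, Lecture Notes in Comput. Sci. 1644, Springer, 1999, 200--209.

\bibitem{BBZ} M.~P. Bends\o e, A.~Ben-Tal, and J.~Zowe. Optimization methods for truss geometry and topology design. \emph{Struct. Optim.} 7 (1994), 141--159.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

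\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
(a) Condition \eqref{eq:compat} holds if and only if $(\ell_i\sigma_{il})_i=\Gamma^Tu_l$ for some $u_l$. With $q_{il}=a_i\sigma_{il}$ we then have $K(a)u_l=\Gamma q_l$. For $a_i\ge0$, the constraint $(1-\sigma_{il}^2)a_i\ge0$ is equivalent to $|q_{il}|\le a_i$.

(b) The columns of the present bars are linearly independent. Hence there is $u_l$ with $\gamma_i^Tu_l=\ell_iq_{il}/a_i$ for all present bars, and $(a,u)$ is feasible.

(c) Designs with sufficiently large equal areas are feasible, and $\Vs\ge\Vp$ follows from \eqref{eq:equil}. Along a minimizing sequence $(a^{(\nu)},u^{(\nu)})$, the areas and forces are bounded. We may assume that they converge to $a$ and $q$. Then $\Gamma q_l=f_l$ and $|q_{il}|\le a_i$. Let $J=\{i\mid a_i>0\}$. For $i\in J$ we have $\gamma_i^Tu_l^{(\nu)}\to\ell_iq_{il}/a_i$. The range of the linear map $u\mapsto(\gamma_i^Tu)_{i\in J}$ is closed, so these limits are attained by some $u_l$. This displacement satisfies $K(a)u_l=f_l$ and the stress constraints. Finally,
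\[
f_l^Tu_l=\sum_{i\in J}\frac{\ell_iq_{il}^2}{a_i}\le\liminf_{\nu\to\infty}f_l^Tu_l^{(\nu)}\le c.\qedhere
\]
\end{proof}

\end{document}
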